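# On the Complexity of Stochastic Convex Optimization with Intermittent Communication and Active Gradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed training, $M$ machines often make $K$ oracle queries each in every one of $R$ communication rounds. For convex, $L$-Lipschitz, $H$-smooth sample losses, Woodworth et al. (2018) left a polynomial gap between the lower and upper bounds in this setting. They also asked whether active queries, which may revisit a sample, are stronger than queries to fresh samples. We close the gap for active queries and show that they are stronger. On the unit ball, when $R$ is at least of order $\log\log K$, the minimax error of active gradient methods is
$$\min\Big\{\frac{L}{\sqrt{KR}},\ \frac{H}{KR^2},\ \Big(\frac{L^2H}{K^2R^4}\Big)^{1/3}+\frac{H}{K^2R^2}\Big\}+\frac{L}{\sqrt{MKR}}$$
up to a factor $O(\log^2(2KR))$. The lower bound covers all randomized algorithms and loses no logarithm. In the cube-root regime, fresh gradients, active gradients and active proximal queries can have three different polynomial rates. Our hard instances join consecutive stages by paths owned by individual samples, and a term of mean zero stops a machine from advancing on a few samples alone.

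**Keywords:** distributed optimization, oracle complexity, intermittent communication, randomized lower bounds, variance reduction

## 1 Introduction

Intermittent communication arises when computation is cheap compared with synchronization, as in federated learning and training across data centers. With a common data distribution and a convex loss, the problem is
$$\min_{\|x\|\le B}F(x),\qquad F(x)=\mathbb E_{z\sim\mathcal P}f(x;z),\tag{1}$$
where every $f(\cdot;z)$ is convex, $L$-Lipschitz and $H$-smooth. Each of $M$ machines makes $K$ sequential queries, the machines exchange what they have seen, and this repeats for $R$ rounds. The minimax error measures how far local computation can replace communication.

Woodworth et al. (2018) formalized this question in their graph oracle model. Their bounds match for sequential, layered and delayed computation, but not for intermittent communication. Their Section 5 asks whether the lower bound is attainable there, whether existing methods are optimal, or whether the truth lies in between. It also asks whether revisiting samples gives a real advantage. Later matching bounds treat other models: general unbiased oracles (Woodworth et al., 2021) and losses with a common minimizer (Novoselov et al., 2026).

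We show that the truth can lie strictly in between. Write
$$s_\star=\Big(\frac{HB}{L\sqrt K\,R}\Big)^{2/3},\qquad \bar s=\min\{K,\max\{1,s_\star\}\},\qquad \Phi=\min\Big\{\frac{LB}{\sqrt{KR}},\frac{HB^2}{\bar sKR^2}\Big\}.\tag{2}$$
The minimax error with active gradient queries is $\Phi+LB/\sqrt{MKR}$, up to a squared logarithm (Theorems 1 and 2). For $1\le s_\star\le K$, the second entry of $\Phi$ equals $(L^2HB^4/(K^2R^4))^{1/3}$.

Why does a cube root appear? Our starting point is the construction of Peng, Tang and Jia (2026) for finite-sum minimax problems. They connect outer stages by inner paths whose edges are owned by single components, so that the numbers of stages, path nodes and components multiply in the query cost. We use about $R$ stages. In each stage, each of $b$ samples owns a path of $s$ hidden axes, with $bs\asymp K$. Take $B=1$. A unit vector spread over all axes has coordinates $\rho\asymp(KR)^{-1/2}$, and paths of slope $\alpha\lesssim L$ give an error of order $\alpha\rho$. Smoothness restricts the slope to $\alpha\lesssim H\rho/(Rs)$. The terms connecting the stages have gradient norm $\alpha\sqrt{R/s}$, which must be $O(L)$. The error is therefore
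$$\min\Big\{\frac L{\sqrt{KR}},\ \frac{L\sqrt s}{\sqrt K\,R},\ \frac{H}{sKR^2}\Big\},$$
and the last two entries balance at $s=s_\star$.

Active queries endanger this count. A machine could follow a single sample through many stages, and different machines could follow different samples. We prevent this with a linear term that lowers the later stages of a sample by the amount that the sample is ahead of the population. The term cancels in the population average. Together with a penalty on the largest coordinate, it keeps the next stage invisible until a machine has found half of the axes of the current one.

| Oracle (active) | Lower bound | Upper bound | Source |
|---|---|---|---|
| Gradient | $\frac L{\sqrt{KR}}\wedge\frac H{K^2R^2}$ | $\frac L{\sqrt{KR}}\wedge\frac H{R^2}\wedge\frac H{KR}$ | Woodworth et al. (2018) |
| Gradient | $\Phi$ | $\Phi$ | Theorems 1, 2 |
| Proximal | $\frac L{KR}\wedge\frac H{K^2R^2}$ | $\frac L{\sqrt{KR}}\wedge\frac LR\wedge\frac H{R^2}\wedge\frac H{KR}$ | Woodworth et al. (2018) |
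| Proximal | $\frac L{\sqrt KR}\wedge\frac H{KR^2}$ | $\frac L{\sqrt KR}\wedge\frac H{KR^2}$ | Theorems 1, 2 |

*Table 1. Error bounds for $B=1$, omitting logarithms and the additive term $L/\sqrt{MKR}$. The symbol $\wedge$ denotes a minimum. Our upper bounds assume (3).*

## 2 Models and Main Results

All bounds concern one class of losses and one communication pattern. Only the access to samples varies.

### 2.1 Convex Losses and Intermittent Oracles

An instance consists of a dimension $d$, a distribution $\mathcal P$, and losses $f(\cdot;z):\mathbb R^d\to\mathbb R$ that are convex and $L$-Lipschitz with $H$-Lipschitz gradients. Here $0<L,H,B<\infty$.

A *gradient query* at $x\in\mathbb R^d$ returns $f(x;z)$ and $\nabla f(x;z)$. A *proximal query* also specifies $\beta>0$ and additionally returns
$$\arg\min_y\Big\{f(y;z)+\frac\beta2\|y-x\|^2\Big\}.$$
In a *pure stochastic* query, $z$ is a fresh draw from $\mathcal P$. In an *active* query, the algorithm may either request a fresh draw or name $z$ itself.

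Each query is a measurable function of a shared random seed, all answers from earlier rounds, and the earlier answers of the same machine in the current round. The output $\hat x$ satisfies $\|\hat x\|\le B$ and may depend on all answers. Computation and message lengths are unrestricted.

The minimax error is the infimum over algorithms of the supremum over instances of $\mathbb EF(\hat x)-\min_{\|x\|\le B}F(x)$. We denote it by $\mathcal E_{\rm grad}$ for active gradient queries, by $\mathcal E_{\rm prox}$ for active proximal queries, and by $\mathcal E_{\rm pure}$ for pure stochastic gradient queries. Put
$$\Phi_{\rm prox}=\min\Big\{\frac{LB}{\sqrt K\,R},\frac{HB^2}{KR^2}\Big\},\qquad \Phi_{\rm stat}=\frac{LB}{\sqrt{MKR}}.$$
Throughout, $c$ and $C$ are positive universal constants whose values may change.

**Theorem 1 (Lower bounds for every smoothness level).** *For all $M,K,R\ge1$,*
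$$\mathcal E_{\rm grad}\ge c\,(\Phi+\Phi_{\rm stat}),\qquad \mathcal E_{\rm prox}\ge c\,(\Phi_{\rm prox}+\Phi_{\rm stat}).$$
*The hard instances have dimension polynomial in $K$, $R$ and $\log(2M)$.*

We prove Theorem 1 in Appendix C.

**Theorem 2 (Matching upper bounds).** *Suppose that*
$$R\ge80\big(1+\log_2\log_2(2K)\big).\tag{3}$$
*Then*
$$\mathcal E_{\rm grad}\le C\log^2(2KR)\,(\Phi+\Phi_{\rm stat}),\qquad \mathcal E_{\rm prox}\le C\,(\Phi_{\rm prox}+\Phi_{\rm stat}).$$
*The logarithm can be omitted when $s_\star\le1$.*

The proof is in Appendix E. The next theorem shows that the gain by the factor $\bar s$ in (2) requires repeated access to samples.

**Theorem 3 (Pure stochastic queries).** *For all $M,K,R\ge1$,*
$$\mathcal E_{\rm pure}\ge\frac{c}{\log^2(2MKR)}\min\Big\{\frac{LB}{\sqrt{KR}},\frac{HB^2}{KR^2}\Big\}.$$

**Corollary 4 (Three distinct rates).** *Let $M=K=R$, $L=B=1$ and $H=R^2$. As $R\to\infty$, up to logarithmic factors,*
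$$\mathcal E_{\rm pure}\asymp R^{-1},\qquad \mathcal E_{\rm grad}\asymp R^{-4/3},\qquad \mathcal E_{\rm prox}\asymp R^{-3/2}.$$

The corollary follows by substituting $s_\star=R^{1/3}$, with stochastic gradient descent (SGD) on one machine as the upper bound for $\mathcal E_{\rm pure}$. For these parameters, the bounds of Woodworth et al. (2018) place $\mathcal E_{\rm grad}$ only between $R^{-3/2}$ and $R^{-1}$.

### 2.2 Comparison with Prior Assumptions

*Losses.* As in Woodworth et al. (2018), convexity, Lipschitz continuity and smoothness hold for each sample. Woodworth et al. (2021) require convexity and smoothness only of $F$, and they identify statistical structure and stronger oracles as ways around their lower bound. We assume neither interpolation nor higher-order smoothness.

*Access to samples.* The hard distributions of Appendix A are uniform on a known finite set, and the algorithm may name any element. Our methods need less: a machine only revisits the last sample that it drew.

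*Algorithms.* The lower bounds impose no span condition and no bound on the norm of a query.

## 3 Technical Overview

The hard instance makes an algorithm spend one round on each stage.

### 3.1 Owned Paths and the Barrier between Stages

Let $y_{k,i,t}$ be the coordinate of $x$ along the $t$th hidden axis of the path that sample $i$ owns in stage $k$. Let $\mu_{k,i}$ be the mean coordinate on this path, $\mu_k$ the mean over the whole stage, and $\pi_k$ the largest coordinate in the stage. Up to small offsets, the loss of sample $i$ is a smoothed maximum over $(k,t)$ of the pieces
$$\sum_{j<k}(\mu_j-\mu_{j,i})+\tfrac12\pi_k-y_{k,i,t}.$$

Within a stage, these pieces form a Nemirovski function, so a gradient query uncovers at most one axis. Across stages, compare a piece of stage $k+1$, whose coordinates are still near zero, with the average piece of stage $k$. The terms $\mu_{k,i}$ cancel, and the difference is about $\mu_k-\pi_k/2$. This is nonpositive when at most half of the coordinates of stage $k$ are nonzero, however large they are. A machine must therefore find $bs/2$ axes before it sees the next stage.

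### 3.2 Exact Hiding

We smooth by a Moreau envelope, so even a gradient query returns the solution of a global proximal problem. As in Peng, Tang and Jia (2026), we first solve a censored problem that uses only exposed axes. With high probability, its solution is nearly orthogonal to all other axes. The omitted pieces then do not exceed the retained ones at that point, which makes it the true proximal point as well (Lemma 7).

### 3.3 The Remaining Regimes

The other bounds use the same family. A proximal query may uncover many axes of an owned path at once, so for that oracle we take $s=1$. For $s_\star>K$, one sample with one long path suffices. For pure stochastic queries we use one stage with $K$ paths. A machine can extend a path only when it happens to draw the owner, which occurs about once per round.

## 4 Matching Upper Bound and Smoothing Cost

Let $B=1$. Our method works in epochs. All machines estimate the gradient at an anchor point, and then one machine takes $m$ accelerated variance-reduced steps. For $\lambda$-smooth losses, $T$ epochs leave an optimization error of order $\lambda/(mT^2)$ (Lemma 9). Taking $\lambda=H$, $m=K$ and $T\asymp R$ gives $H/(KR^2)$.

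For larger $H$, we replace each loss by its Moreau envelope with $\lambda=H/s^2$. An envelope gradient costs about $s$ queries to the same sample, up to a logarithm. For $s\le K$, this divides $m$ by $s$ and the smoothness by $s^2$. The optimization error becomes $H/(sKR^2)$ and the smoothing bias is of order $L^2s^2/H$. These balance at the same $s_\star$ as in the lower bound.

Paying $s$ queries for every anchor sample would inflate the statistical error by $\sqrt s$. We avoid this with a multilevel estimator, which treats many samples coarsely and a few accurately (Lemma 11).

## 5 Related Work

Lee et al. (2015) give an accelerated distributed SVRG method that needs $\tilde O(1+\sqrt{\kappa/n})$ rounds for finite sums with condition number $\kappa$ and $n$ components per machine. They prove a matching bound for a restricted class of algorithms. This is the strongly convex counterpart of the rate $H/(KR^2)$, which we do not regard as a new algorithmic phenomenon. Novoselov et al. (2026) obtain accelerated rates from sample reuse under interpolation and leave a gap for fresh gradients. Our results show that $H/(KR^2)$ is optimal for all algorithms when $s_\star\le1$, and they determine what replaces it beyond that point.

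We take from Peng, Tang and Jia (2026) the arrangement of stages joined by owned paths and the coupling through censored proximal problems. Their owners are random, and the search for them supplies the factor equal to the number of components. In our convex instances, the barrier of Section 3.1 supplies that factor. The maximum of shifted coordinates is due to Nemirovski and Yudin (1983), and Woodworth et al. (2018) smooth it by a Moreau envelope. Woodworth and Srebro (2016) use separate subspaces for components and flat regions around hidden coordinates. Diakonikolas and Guzmán (2020) use a radial piece to handle distant queries.

The epoch method follows SVRG (Johnson and Zhang, 2013) and Katyusha (Allen-Zhu, 2018), with weights of the kind introduced by Song, Jiang and Ma (2020). The anchor estimator applies multilevel Monte Carlo (Giles, 2008), which Asi et al. (2021) used to estimate gradients of Moreau envelopes.

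## 6 Discussion

With active queries, the value of local computation depends on smoothness. For $s_\star\le1$, it is best spent on many different samples, and proximal access gains only a constant factor. In the cube-root regime, it is best spent on about $K/s_\star$ samples, each queried about $s_\star$ times. For $s_\star\ge K$, the lower bound of Woodworth et al. (2018) is attained up to logarithms.

We have not removed the factor $\log^2(2KR)$, and our upper bounds do not cover the very small round counts excluded by (3). The main remaining question concerns pure stochastic queries. Theorem 3 matches SGD up to logarithms when $HB\ge L\sqrt K R^{3/2}$, but it does not determine $\mathcal E_{\rm pure}$ for all smaller $H$.

## Appendix A. The Hard Family and Its Geometry

Rescaling $x$ replaces $(L,H,B)$ by $(LB,HB^2,1)$, so all appendices assume $B=1$. We write $X$ for the unit ball.

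We use standard facts about the Moreau envelope $e_\theta g(x)=\min_w\{g(w)+\|w-x\|^2/(2\theta)\}$ of a convex $L_0$-Lipschitz function $g$. It is convex, $L_0$-Lipschitz and $1/\theta$-smooth. It lies between $g-\theta L_0^2/2$ and $g$. Its gradient is $(x-w)/\theta$, where $w$ is the minimizer.

Fix positive integers $J,b,s,D$, and set
$$\rho=(Jbs)^{-1/2},\qquad \delta=\frac{\rho}{16Js},\qquad G=2+\sqrt{J/s},\qquad \alpha=\min\Big\{\frac L{2G},H\delta\Big\}.$$
Note that $\delta\le\rho$ and $\delta G\le1$.

Give each label $a=(k,i,t)\in[J]\times[b]\times[s]$ its own block of $D$ coordinates, so that $d=JbsD$. The axis $U_a$ is supported on this block, where its entries are independent and uniform on $\{\pm D^{-1/2}\}$. The axes are independent and orthonormal. Define
$$y_a=\langle U_a,x\rangle,\qquad \mu_{k,i}=\frac1s\sum_ty_{k,i,t},\qquad \mu_k=\frac1b\sum_i\mu_{k,i},\qquad \pi_k=\max\Big\{\delta,\max_{i,t}y_{k,i,t}\Big\}.$$
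The pieces and losses are
$$p_{k,i,t}(x)=\sum_{j<k}(\mu_j-\mu_{j,i})+\frac{\pi_k}2-y_{k,i,t}-3\delta\big((k-1)s+t\big),\tag{4}$$
$$g_i(x)=\max\Big\{G(2\|x\|-3),\ \max_{k,t}p_{k,i,t}(x)\Big\},\qquad f(x;i)=\alpha\,e_\delta g_i(x).\tag{5}$$
The distribution $\mathcal P$ is uniform on $[b]$.

**Lemma 5 (Class membership).** *Each $p_{k,i,t}$ is a maximum of affine functions with gradient norms at most $G$, and $p_{k,i,t}(x)\le G\|x\|$. Each $f(\cdot;i)$ is convex, $L$-Lipschitz and $H$-smooth.*

**Proof.** Expanding the maximum in $\pi_k$ gives the affine functions. Orthonormality gives $\|\nabla(\mu_j-\mu_{j,i})\|^2=(1-1/b)/s$. The part of each gradient in stage $k$ has norm at most $3/2$. Different stages are orthogonal, so the squared norm is at most $J/s+9/4\le G^2$. Since $p_{k,i,t}(0)\le0$, the bound $G\|x\|$ follows. Thus $g_i$ is convex and $2G$-Lipschitz, and $f(\cdot;i)$ is $2G\alpha$-Lipschitz and $\alpha/\delta$-smooth. ∎

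**Lemma 6 (Terminal gap).** *If $y_{J,i,s}(x)\le\delta/4$ for every $i$, then*
$$F(x)-\min_XF\ \ge\ \Gamma(J,b,s):=\min\Big\{\frac{L}{8(2+\sqrt{J/s})\sqrt{Jbs}},\ \frac H{64J^2bs^2}\Big\}.\tag{6}$$

**Proof.** The point $x^\circ=\rho\sum_aU_a$ has norm one. There, all sums in (4) vanish and $\pi_k=\rho$, so every piece is at most $-\rho/2$. The radial term equals $-G\le-\rho/2$. Hence $\min_XF\le-\alpha\rho/2$.

For the value at $x$, observe that $g_i\ge p_{J,i,s}\ge l_i$, where
$$l_i=\sum_{j<J}(\mu_j-\mu_{j,i})-y_{J,i,s}-3\delta Js.$$
This function is affine with $\|\nabla l_i\|^2\le J$, so $e_\delta g_i\ge l_i-\delta J/2$. The sum over $j$ has mean zero over $i$. Therefore
$$F(x)/\alpha\ge-\delta/4-3\delta Js-\delta J/2\ge-4\delta Js=-\rho/4.$$
The gap is at least $\alpha\rho/4$, which equals $\Gamma(J,b,s)$. ∎

## Appendix B. Unrestricted Oracle Lower Bounds

### B.1 Exact Localization

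Call a set $S$ of labels *admissible with frontier $k$* if:

- it contains all labels of stages before $k$ and none of later stages;
- it contains an initial segment, possibly empty, of each path $(k,i,\cdot)$;
- when $k<J$, it contains at most $bs/2$ labels of stage $k$.

A query to sample $i$ enlarges $S$ to $S^+$ by adding the first missing label of the path $(k,i,\cdot)$, if there is one.

Define the censored function $g_i^0$ from (5) as follows. Keep the radial term and the pieces $p_{k',i,t}$ with $(k',i,t)\in S^+$. Within $\pi_k$, keep only $\delta$ and the coordinates with labels in $S^+$. Then $g_i^0$ is convex, satisfies $g_i^0\le g_i$, and depends only on the axes in $S^+$.

**Lemma 7 (Localization of the proximal point).** *Let $S$ and $S^+$ be admissible with frontier $k$, and let $w$ minimize $g_i^0(w)+\|w-x\|^2/(2\theta)$. Assume that $\theta=\delta$ or $s=1$, and that*
$$|\langle U_a,x\rangle|\le\frac\delta4\|x\|\quad(a\notin S),\qquad |\langle U_a,w\rangle|\le\frac\delta4\|w\|\quad(a\notin S^+).\tag{7}$$
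*Then $w$ also minimizes $g_i(w)+\|w-x\|^2/(2\theta)$, and the two minimum values agree.*

**Proof.** Since $g_i\ge g_i^0$, it suffices to show that $g_i(w)=g_i^0(w)$. If $\|w\|\ge3$, the radial term is at least $G\|w\|$ and dominates every piece by Lemma 5.

Assume now that $\|w\|<3$. Then $|y_a(w)|\le\delta$ for $a\notin S^+$, so censoring does not change $\pi_k(w)$. It remains to bound the omitted pieces at $w$.

*The current stage.* Let $t\ge1$ be the length of the segment of $(k,i,\cdot)$ in $S^+$. If $t=s$, no piece of this stage is omitted. Otherwise $s>1$, so $\theta=\delta$, and the label $a=(k,i,t)$ is not in $S$.

We claim that $y_a(w)\le2\delta$. This is clear if $w=0$. If $w\ne0$, optimality gives
$$(1+\kappa)w=x-\delta q,$$
where $\kappa\ge0$ comes from the radial term. The vector $q$ combines gradients of the retained affine functions with nonnegative weights of sum at most one. Hence $\|q\|\le G$, and (4) gives $\langle q,U_a\rangle\ge-1$. It follows that $\|x\|/(1+\kappa)\le\|w\|+\delta G\le4$. By (7),
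$$y_a(w)\le\frac{\delta\|x\|/4+\delta}{1+\kappa}\le2\delta.$$
For $t'>t$ we conclude that
$$p_{k,i,t'}(w)-p_{k,i,t}(w)\le2\delta+\delta-3\delta(t'-t)\le0.$$
Thus all $s$ pieces of stage $k$ are at most $g_i^0(w)$.

*Later stages.* Suppose that $k<J$. Evaluate all quantities at $w$, and put $Z=\sum_{j<k}(\mu_j-\mu_{j,i})$. Averaging the pieces of stage $k$ gives
$$g_i^0(w)\ge Z+\frac{\pi_k}2-\mu_{k,i}-3\delta ks.\tag{8}$$
For $k'>k$ we have $\pi_{k'}=\delta$ and $-y_{k',i,t'}\le\delta$. Each stage strictly between $k$ and $k'$ adds at most $2\delta$ to the sum in (4) and subtracts $3\delta s$ through the offset. Therefore
$$p_{k',i,t'}(w)\le Z+\mu_k-\mu_{k,i}+\frac{3\delta}2-3\delta(ks+1).\tag{9}$$
At most half of the coordinates of stage $k$ exceed $\delta$, and all are at most $\pi_k$, where $\pi_k\ge\delta$. Hence $\mu_k\le(\pi_k+\delta)/2$. Subtracting (8) from (9) gives $p_{k',i,t'}(w)-g_i^0(w)\le-\delta$. ∎

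The value and gradient of $f(\cdot;i)$ at $x$ are determined by the minimizer and minimum value for $\theta=\delta$. Joint minimization over $(y,w)$ shows that the proximal answer with parameter $\beta$ is
$$x+\frac{\alpha/\beta}{\delta+\alpha/\beta}\,(w-x),$$
where $w$ is the minimizer for $\theta=\delta+\alpha/\beta$. Lemma 7 therefore covers gradient queries for every $s$, and proximal queries for $s=1$.

### B.2 The Ideal Process

Include all fresh draws from $[b]$ in the seed, which is independent of the axes. If the rules of the algorithm are undefined on some histories, extend them by fixed values.

In the *ideal process*, each machine carries a set $S$, initially empty. At each query it replaces $S$ by $S^+$ and receives the answer computed from $g_i^0$. After each round, all machines receive a common set according to one of two rules.

- **Staged rule.** Here $J=R+1$ and $bs\ge2K$. The frontier during round $k$ is $k$. After round $k$, the common set consists of all labels of stages $1,\dots,k$.
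- **Pooled rule.** Here $J=1$. The common set is the union of the machines' sets.

Under the staged rule, a machine adds at most $K\le bs/2$ labels in a round. Thus all sets are admissible under both rules. Let $S_{\rm end}$ be the common set after round $R$.

**Lemma 8 (Coupling).** *Suppose that the algorithm makes gradient queries, or that $s=1$. Let*
$$D=\big\lceil32\,\delta^{-2}\ln\big(16(3MKR+1)Jbs\big)\big\rceil.$$
*Suppose that, with probability at least $7/8$, the set $S_{\rm end}$ contains no label $(J,i,s)$. Then for some fixed choice of axes the algorithm has expected error at least $\frac34\Gamma(J,b,s)$.*

**Proof.** Fix a label $a$, and consider a second ideal run in which $U_a$ is replaced by zero. That run is independent of $U_a$.

The set $S$ at a query contains the sets $S^+$ of all queries visible to it. By induction, a query with $a\notin S$ in the first run is identical in both runs. If also $a\notin S^+$, its censored minimizers and its answer are identical as well. The same holds for the output when $a\notin S_{\rm end}$.

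For a vector $v$ independent of $U_a$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle U_a,v\rangle|>\delta\|v\|/4\big)\le2e^{-D\delta^2/32}.$$
Apply this, in the second run, to each query point, its at most two censored minimizers, and the output. A union bound over these $3MKR+1$ vectors and all $Jbs$ labels has failure probability at most $1/8$. Outside the failure event, (7) holds at every query of the first run, and $|y_a(\hat x)|\le\delta/4$ for every $a\notin S_{\rm end}$.

On this event, Lemma 7 and induction show that the real and ideal runs coincide. Lemma 6 therefore applies to the real output with probability at least $3/4$. The error is always nonnegative, so its mean over axes and seeds is at least $\frac34\Gamma$. Some choice of axes attains at least this mean. ∎

## Appendix C. The Lower Bounds for Every Smoothness Level

**Proof of Theorem 1.** We bound the optimization and statistical terms separately. Their maximum is at least half their sum.

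*The staged family.* For an integer $1\le s\le K$, take $J=R+1$ and $b=\lceil2K/s\rceil$, so that $2K\le bs\le3K$. Under the staged rule, $S_{\rm end}$ contains no label of stage $J$. Lemma 8 and (6) give an error of at least
$$c\min\Big\{\frac L{\sqrt{KR}},\ \frac{L\sqrt s}{\sqrt K\,R},\ \frac H{sKR^2}\Big\}.\tag{10}$$
With $s=1$, this holds for proximal queries and equals $c\,\Phi_{\rm prox}$.

For gradient queries with $s_\star\le K$, take $s=\lceil\bar s\rceil$. Then $s\le\min\{K,2\bar s\}$ and $s\ge s_\star$. The last inequality says that the second entry in (10) is at least the third. Thus (10) is at least $c\,\Phi$.

*One long path.* For gradient queries with $s_\star>K$, take $J=b=1$ and $s=KR+1$ under the pooled rule. The exposed segment grows by at most $K$ per round, so the last label is never exposed. Lemma 8 gives
$$c\min\Big\{\frac L{\sqrt{KR}},\frac H{K^2R^2}\Big\}=c\,\Phi.$$

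*The statistical term.* We recall the standard argument. Let $n=MKR$, $d=1$ and $f(x;z)=Lzx$, where $z\in\{\pm1\}$ has mean $\eta$ or $-\eta$ and $\eta=1/(4\sqrt n)$. All information about the mean comes from at most $n$ draws. The Kullback–Leibler divergence between their two joint laws is
$$n\eta\ln\frac{1+\eta}{1-\eta}\le3n\eta^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two laws, therefore, $\hat x\,\mathbb Ez\ge0$ with probability at least $1/4$. On that event the error is at least $L\eta$, so the expected error is at least $L/(16\sqrt n)$. ∎

**Proof of Theorem 3.** Let $h=\lceil\log_2(16MKR)\rceil$. Use the pooled rule with $J=1$, $b=K$ and $s=Rh$. The probability that a given machine draws a given sample at least $h$ times in a given round is at most
$$\binom KhK^{-h}\le\frac1{h!}\le2^{1-h}.$$
By a union bound over the $MKR$ choices, with probability at least $7/8$ this never happens. Each path then grows by at most $h-1$ labels per round, so its last label is never exposed. Lemma 8 gives an error of at least
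$$c\min\Big\{\frac L{\sqrt{KRh}},\frac H{KR^2h^2}\Big\},$$
which implies the theorem. ∎

## Appendix D. Accelerated Epochs with Estimated Anchors

Symbols introduced from here on are local to the upper bounds. Let $\tilde f(\cdot;z)$ be convex and $\lambda$-smooth on $\mathbb R^d$, with mean $\tilde F$. Suppose that two routines are available, with parameters $\nu\ge0$ and $\sigma>0$.

- The *sample routine* returns $\hat d(x;z)$ with $\|\hat d(x;z)-\nabla\tilde f(x;z)\|\le\nu$.
- The *anchor routine* uses fresh randomness and returns $\hat g(x)$. Its error $e=\hat g(x)-\nabla\tilde F(x)$ satisfies $\|\mathbb Ee\|\le\nu$ and $\mathbb E\|e\|^2\le\sigma^2$.

**Algorithm 1.** Given integers $m,T\ge1$, set $\Lambda=\lambda+\sigma mT^{3/2}$. Initialize $A=1/\Lambda$, $v=0$ and $x\in\arg\min_{x'\in X}\langle\hat g(0),x'\rangle$. Repeat the following epoch $T$ times, and return $x$.

1. Set $a=\sqrt{mA/(2\Lambda)}$, $A'=A+a$ and $v_0=v$. Compute $\hat g(x)$ once.
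2. For $k=1,\dots,m$, draw a fresh $z_k$ and set
$$y_k=\frac{Ax+av_{k-1}}{A'},\qquad g_k=\hat g(x)+\hat d(y_k;z_k)-\hat d(x;z_k),$$
$$v_k=\arg\min_{w\in X}\Big\{a\langle g_k,w\rangle+\frac12\|w-v_0\|^2+\frac m2\|w-v_{k-1}\|^2\Big\}.$$
3. With $\bar v=\frac1m\sum_{k=1}^mv_k$, replace $(A,x,v)$ by
$$(A',x',v')=\Big(A',\ \frac{Ax+a\bar v}{A'},\ \frac{v_m+\bar v}2\Big).$$

**Lemma 9 (Epoch guarantee).** *If $T\ge2\lceil\log_2\log_2(2m)\rceil$, the output of Algorithm 1 satisfies*
$$\mathbb E\tilde F(x)-\min_X\tilde F\le\frac{216\lambda}{mT^2}+\frac{217\sigma}{\sqrt T}+6\nu.$$

**Proof.** Let $u$ minimize $\tilde F$ on $X$, and define $\Psi=A(\tilde F(x)-\tilde F(u))+\|v-u\|^2$.

*One inner step.* Condition on the state at the start of an epoch. Put
$$x_k=\frac{Ax+av_k}{A'},\qquad \Delta_k=v_k-v_{k-1},\qquad D_k=\tilde F(x)-\tilde F(y_k)-\langle\nabla\tilde F(y_k),x-y_k\rangle.$$
Write $g_k=\nabla\tilde F(y_k)+e+\xi_k+\omega_k$. Here $\xi_k$ is the centered version of $\nabla\tilde f(y_k;z_k)-\nabla\tilde f(x;z_k)$, and $\|\omega_k\|\le2\nu$.

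A convex $\lambda$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\lambda\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). Given everything before $z_k$ is drawn, $\xi_k$ therefore has mean zero and second moment at most $2\lambda D_k$.

We have $x_k-y_k=a\Delta_k/A'$ and $\lambda a^2/(2A')\le m/4$. Smoothness at $y_k$ and convexity give
$$A'\tilde F(x_k)\le A\tilde F(x)+a\tilde F(u)-AD_k+a\langle\nabla\tilde F(y_k),v_k-u\rangle+\frac m4\|\Delta_k\|^2.\tag{11}$$
The objective defining $v_k$ is $(m+1)$-strongly convex, so
$$a\langle g_k,v_k-u\rangle\le\frac{\|u-v_0\|^2-\|v_k-v_0\|^2}2+\frac m2\|u-v_{k-1}\|^2-\frac{m+1}2\|u-v_k\|^2-\frac m2\|\Delta_k\|^2.\tag{12}$$
Young's inequality gives
$$-a\langle\xi_k,v_k-u\rangle\le-a\langle\xi_k,v_{k-1}-u\rangle+\frac{a^2}m\|\xi_k\|^2+\frac m4\|\Delta_k\|^2.\tag{13}$$
The first term on the right of (13) has conditional mean zero. The second has conditional mean at most $AD_k$. Finally, $-a\langle\omega_k,v_k-u\rangle\le4a\nu$.

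*One epoch.* Substitute these bounds into (11). The terms in $\|\Delta_k\|^2$ cancel, and those in $D_k$ cancel in expectation. Average over $k$, and use convexity of $\tilde F$ and of the squared norm, to obtain
$$\mathbb E\Big[A'(\tilde F(x')-\tilde F(u))+\tfrac12\|v_m-u\|^2+\tfrac12\|\bar v-u\|^2\Big]\le\Psi+4a\nu-\mathbb E\Big[a\langle e,\bar v-u\rangle+\tfrac12\|\bar v-v_0\|^2\Big].$$
The left side is at least $\mathbb E\Psi'$, where $\Psi'$ is the potential after the epoch. Moreover,
$$-a\langle e,\bar v-u\rangle-\tfrac12\|\bar v-v_0\|^2\le-a\langle e,v_0-u\rangle+\tfrac12a^2\|e\|^2.$$
Since $\|\mathbb Ee\|\le\nu$ and $\|v_0-u\|\le2$, we conclude that
$$\mathbb E\Psi'\le\Psi+\tfrac12a^2\sigma^2+6a\nu.\tag{14}$$

*Initialization.* Let $e$ now be the error of $\hat g(0)$. The initial point satisfies
$$\tilde F(x)-\tilde F(u)\le\langle\nabla\tilde F(0),x-u\rangle+\lambda/2\le2\|e\|+\lambda/2.$$
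Since $\Lambda\ge\lambda+\sigma$, the initial potential has mean at most $3$.

*Growth of the weights.* Let $A_t$ be the weight after $t$ epochs, and put $q_t=2\Lambda A_t/m$. Then $q_0=2/m$ and $q_{t+1}=q_t+\sqrt{q_t}$. Because $q_{t+1}\ge\sqrt{q_t}$, we have $q_t\ge1/2$ once $t\ge\lceil\log_2\log_2(2m)\rceil$. From then on, $\sqrt{q_{t+1}}\ge\sqrt{q_t}+1/3$. Thus $\sqrt{q_T}\ge T/6$ and $A_T\ge mT^2/(72\Lambda)$.

Also $\sqrt{q_{t+1}}\le\sqrt{q_t}+1/2$, so $\sqrt{q_t}\le2T$ for $t<T$. Every increment therefore satisfies
$$a=\frac{m\sqrt{q_t}}{2\Lambda}\le\frac{mT}\Lambda\le\frac1{\sigma\sqrt T}.$$
The increments sum to at most $A_T$. Summing (14) and dividing by $A_T$ bounds the error by
$$\frac{216\Lambda}{mT^2}+\frac\sigma{2\sqrt T}+6\nu.$$
Substituting $\Lambda$ proves the lemma. ∎

## Appendix E. Matching Upper Bound Including All Smoothing Costs

### E.1 Envelope Gradients from Gradient Queries

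Let $s\ge1$ be real, $\lambda=H/s^2$, and $\tilde f(\cdot;z)=e_{1/\lambda}f(\cdot;z)$. For fixed $x$ and $z$, write $d^*=\nabla\tilde f(x;z)$. The proximal point is $w^*=x-d^*/\lambda$, and $d^*=\nabla f(w^*;z)$.

**Lemma 10 (Coarse and accurate routines).** *With $q$ gradient queries to $f(\cdot;z)$, one can compute $d_q$ with $\|d_q\|\le L$ and $\|d_q-d^*\|^2\le4L^2/q$. With $\tau$ such queries, one can compute $\hat d$ with*
$$\|\hat d-d^*\|^2\le3s^2L^2e^{-\tau/(\sqrt2s)}.$$

**Proof.** Set $w_1=x$, $d_q=\frac1q\sum_{j\le q}\nabla f(w_j;z)$ and $w_{q+1}=x-d_q/\lambda$. Monotonicity of the gradient gives
$$\langle\nabla f(w_{q+1};z)-d^*,\,d_q-d^*\rangle=-\lambda\langle\nabla f(w_{q+1};z)-\nabla f(w^*;z),\,w_{q+1}-w^*\rangle\le0.$$
Hence $\|q(d_q-d^*)\|^2$ is at most $4L^2$ for $q=1$ and grows by at most $4L^2$ per step. This proves the first claim.

For the second, consider $\phi(w)=f(w;z)+\frac\lambda2\|w-x\|^2$, which is $\lambda$-strongly convex and $(H+\lambda)$-smooth. Started at $x$, Nesterov's method uses $\tau$ gradients to find $w$ with
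$$\phi(w)-\phi(w^*)\le\frac{H+2\lambda}2\|x-w^*\|^2e^{-\tau\sqrt{\lambda/(H+\lambda)}}$$
(Bubeck, 2015, Theorem 3.18). Put $\hat d=\lambda(x-w)$. Strong convexity gives $\|\hat d-d^*\|^2\le2\lambda(\phi(w)-\phi(w^*))$. The claim follows from $\|x-w^*\|\le L/\lambda$ and $s\ge1$. ∎

**Lemma 11 (Multilevel estimate).** *Let $\tau=2^p$ with $p\ge1$, and suppose that $\hat d$ has error at most $\nu\le2L/\sqrt\tau$. With at most $6\tau$ gradient queries, one machine can compute a random vector with mean $\mathbb E_z\hat d(x;z)$ and variance at most $25(p+1)^2L^2/\tau$.*

**Proof.** For one sample, define
$$Y_0=d_1,\qquad Y_l=d_{2^l}-d_{2^{l-1}}\quad(0<l<p),\qquad Y_p=\hat d-d_{2^{p-1}}.$$
These vectors sum to $\hat d$. Computing $Y_l$ takes at most $2^{l+1}$ queries, and Lemma 10 gives $\|Y_l\|\le5L\,2^{-l/2}$.

Average $Y_l$ over $n_l=\lceil2^{p-l}/(p+1)\rceil$ fresh samples, and add the averages. The variance is at most
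$$\sum_l\frac{25L^22^{-l}}{n_l}\le\frac{25(p+1)^2L^2}\tau.$$
The number of queries is at most $\sum_l2^{l+1}n_l\le4\tau+2\tau$. ∎

### E.2 Assembly over All Smoothness Levels

**Proof of Theorem 2.**

*The case $s_\star\le1$.* Here $\Phi=\Phi_{\rm prox}=H/(KR^2)$. Run Algorithm 1 on the original losses with $\lambda=H$, $\nu=0$ and $m=K$. The anchor routine averages $MK$ fresh gradients in one round, so $\sigma=L/\sqrt{MK}$. The inner loop takes two rounds on one machine. We can therefore take $T=\lfloor(R-1)/3\rfloor\ge R/4$, which meets the condition of Lemma 9 by (3). The error is at most $C(H/(KR^2)+\Phi_{\rm stat})$.

*Proximal queries with $s_\star>1$.* Use the same schedule on the envelopes with $\lambda=L\sqrt K\,R$. One proximal query gives an exact envelope gradient. Including the smoothing bias, the error is at most
$$C\Big(\frac\lambda{KR^2}+\frac{L^2}\lambda+\Phi_{\rm stat}\Big)\le C(\Phi_{\rm prox}+\Phi_{\rm stat}).$$

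*Gradient queries with $s_\star>1$: parameters.* Put $\varepsilon=H/(\bar sKR^2)$. If $\varepsilon\ge L/\sqrt{KR}$, projected SGD on one machine has error $O(L/\sqrt{KR})=O(\Phi)$. Otherwise $\Phi=\varepsilon$, and we set
$$s=\frac{\sqrt{H\varepsilon}}L,\qquad\lambda=\frac H{s^2}=\frac{L^2}\varepsilon,\qquad\nu=\frac L{KR},\qquad\ell=\log_2(2KR).$$
We have $s^2=s_\star^3/\bar s$ and $\varepsilon=Ls_\star^{3/2}/(\bar s\sqrt K\,R)$. Since $1\le\bar s\le\min\{s_\star,K\}$, and hence $H\le\varepsilon K^2R^2$, it follows that
$$\bar s\le s\le\frac{\varepsilon KR}L\le\sqrt{KR},\qquad\nu\le\varepsilon.\tag{15}$$

Let $\tau=2^p$ be the smallest power of two that is at least $3s\ell$, so that $\tau\le6s\ell$. By Lemma 10, the squared error of $\hat d$ is at most $3KRL^2(2KR)^{-3}\le\nu^2$.

If $\tau>KR/40$, then (15) gives $L\le240\,\ell\varepsilon$. The origin has error at most $L$, which suffices. Assume from now on that $\tau\le KR/40$. Then $p+1\le\ell$ and $\nu\le2L/\sqrt\tau$.

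*Schedule.* Take $m=\lceil K/\tau\rceil$, so that $K\le m\tau\le K+\tau$. In the anchor routine, every machine computes $m$ independent estimates from Lemma 11, and all $Mm$ estimates are averaged. The bias is at most $\nu$, and we may take
$$\sigma=\frac{5\ell L}{\sqrt{Mm\tau}}+\nu.$$
This takes at most $\lceil6m\tau/K\rceil\le7m\tau/K$ rounds. The inner loop makes $2m\tau$ queries on one machine and takes at most $3m\tau/K$ rounds. The initialization and
$$T=\Big\lfloor\frac{KR}{10m\tau}\Big\rfloor-1$$
epochs therefore fit into $R$ rounds.

If $\tau\le K$, then $m\tau\le2K$. If $\tau>K$, then $m=1$. In both cases $KR/(10m\tau)\ge4$, so $T\ge KR/(20m\tau)$. The condition of Lemma 9 holds in the first case by (3), because $T\ge R/40$ and $m\le K$. In the second case it holds because $m=1$.

*Error.* Using $\tau\le6s\ell$ and $\bar s\le\min\{s,K\}$,
$$\frac\lambda{mT^2}\le\frac{400\,\lambda\tau(K+\tau)}{K^2R^2}\le C\ell^2\Big(\frac H{sKR^2}+\frac H{K^2R^2}\Big)\le C\ell^2\varepsilon.$$
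Also $\sigma/\sqrt T\le C\ell\,\Phi_{\rm stat}+\nu$. The smoothing bias is at most $L^2/(2\lambda)=\varepsilon/2$. Lemma 9 and (15) now bound the error for the original objective by $C\ell^2(\Phi+\Phi_{\rm stat})$. ∎
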